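# A short proof of the optimality of threshold control in queues with model uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the discounted control of bounded arrival and departure intensities in a single-stage queue. An adversary may distort both intensities and is charged a relative entropy penalty, with a separate positive weight for each. Jain, Lim and Shanthikumar proved that a threshold policy is optimal in this max–min problem. We give a short proof, in which both players may use history-dependent controls. The shape of the value function is read directly from the stationary optimality equation: any failure of monotonicity or concavity would propagate to all larger states and make the function unbounded. The proof needs no uniformization, value iteration or fixed point theorem. We also show that the optimal threshold is nondecreasing in the departure weight, which those authors observed numerically.

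**Keywords** Threshold control · Model uncertainty · Relative entropy · Perron's method

**Mathematics Subject Classification** 60K25 · 93E20

## 1 Introduction

Consider a queue whose operator chooses the arrival and departure intensities, each up to a fixed capacity. She pays for admitting and holding jobs and is paid for completing them. She also distrusts her model, so she judges a policy by its worst discounted profit over alternative models, each penalized by its relative entropy.

Without model uncertainty, threshold policies are optimal for such systems; see Li [13] and Chen and Yao [4]. Jain, Lim and Shanthikumar [11] extended this conclusion to the penalized robust problem, with separate weights for arrivals and departures. They restrict both players to Markov policies, uniformize, and appeal to Shapley [14] for the convergence of value iteration. A three-part induction, with estimates on first and second differences of exponential terms, shows that the iterates are increasing and concave with bounded increments. The Markov restriction is then removed. Induction on value iterates is the standard method in this area (see Koole [12]). Related robust models are studied in [15], with uncertain event probabilities, and in [5], in heavy traffic.

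We prove the theorem of [11] without iterating. The optimality equation has the form
$$\delta V(x)=F(V(x+1)-V(x))+G(V(x)-V(x-1)),$$
where $F$ and $G$ are bounded and continuous, $F$ is nondecreasing and $G$ is nonincreasing. The largest subsolution solves this equation, and a comparison of signs shows that a bounded solution is nondecreasing and concave. Neither step involves an estimate or the exponential form of $F$ and $G$. One identity then proves optimality against all predictable controls of both players.

The ingredients have the following origins. The optimality equation and the verification identity are those of [11], and we rederive them. Taking the largest subsolution is Perron's method; see [9] for Hamilton–Jacobi equations and [3] for equations on graphs. Working one state at a time with the differences of a stationary optimality equation is familiar from average-cost queueing control [1, 7]. What we add is that these elementary arguments can replace the whole value iteration analysis of the robust problem.

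Section 2 describes the model. Section 3 proves the main result, Theorems 1 and 2. Section 4, which is not needed for that proof, shows how the threshold depends on each penalty weight.

## 2 Model formulation

### 2.1 Nominal model

The queue length is $X_t=x+A_t-D_t\in\mathbb N=\{0,1,\dots\}$, where $A$ and $D$ count arrivals and departures. We work on the canonical space of such paths, with unit jumps and finitely many jumps in bounded time. The filtration $(\mathcal F_t)$ is generated by $X$. A *control* is a predictable pair $u=(\lambda,\mu)$ with
$$0\le\lambda_t\le y,\qquad 0\le\mu_t\le z\,\mathbf 1\{X_{t-}\ge1\}.$$
It determines a unique law $P^u_x$ under which $A$ and $D$ have intensities $\lambda$ and $\mu$.

Let $\delta>0$ be the discount rate, $\tilde p\ge0$ the revenue per departure, $\tilde c\ge0$ the cost per arrival and $h\ge0$ the holding cost rate per job. Put $p=\tilde p+h/\delta$ and $c=\tilde c+h/\delta$. Integration by parts shows that, up to the constant $-hx/\delta$, the discounted profit is $\int_0^\infty e^{-\delta t}(p\,dD_t-c\,dA_t)$.

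### 2.2 Robust model

Given $u$, nature picks a law $Q$ that is absolutely continuous with respect to $P_x^u$ on every $\mathcal F_t$. Denote the set of these laws by $\mathcal Q_x(u)$. We use two standard facts about point processes [2, 10].

* Under each $Q\in\mathcal Q_x(u)$, the intensities of $A$ and $D$ are $\kappa\lambda$ and $\eta\mu$ for some predictable multipliers $\kappa,\eta\ge0$. Every bounded, positive, predictable pair of multipliers arises from such a $Q$ (Girsanov's theorem).
* For predictable $Z\ge0$ we have $\mathbb E_Q\int Z_t\,dA_t=\mathbb E_Q\int Z_t\kappa_t\lambda_t\,dt$, and similarly for $D$.

### 2.3 Relative entropy

Let $\ell(k)=k\ln k+1-k$, with $\ell(0)=1$. The discounted relative entropy [8] of $Q$ is the sum of an arrival part $\mathbb E_Q\int_0^\infty e^{-\delta t}\lambda_t\ell(\kappa_t)\,dt$ and a departure part $\mathbb E_Q\int_0^\infty e^{-\delta t}\mu_t\ell(\eta_t)\,dt$. Weighting these by $\theta_A,\theta_D\in(0,\infty)$ and adding the profit gives
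$$J_x(u,Q)=\mathbb E_Q\int_0^\infty e^{-\delta t}\Big\{\lambda_t\big[-c\kappa_t+\theta_A\ell(\kappa_t)\big]+\mu_t\big[p\eta_t+\theta_D\ell(\eta_t)\big]\Big\}dt.\tag{1}$$
The robust problem, which is (16)–(17) of [11], is
$$\sup_u\ \inf_{Q\in\mathcal Q_x(u)}J_x(u,Q).\tag{2}$$

For $\theta>0$ and real $s$, convexity of $\ell$ and $\ell'(k)=\ln k$ give
$$\min_{k\ge0}\{ks+\theta\ell(k)\}=\psi_\theta(s):=\theta(1-e^{-s/\theta}),\quad\text{attained at }k=e^{-s/\theta}.\tag{3}$$
The function $\psi_\theta$ is increasing, is less than $\theta$, and has the sign of $s$.

Taking $s=-c-1$ and $s=p-1$ in (3) shows that the expression in braces in (1) is at least $\kappa_t\lambda_t+\eta_t\mu_t$ minus a constant. So $J_x$ is well defined in $(-\infty,\infty]$, and
$$J_x(u,Q)<\infty\quad\Longrightarrow\quad\mathbb E_Q\int_0^\infty e^{-\delta t}(dA_t+dD_t)<\infty.\tag{4}$$

## 3 Characterization of the optimal policy

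Define
$$F(s)=\max_{0\le\lambda\le y}\lambda\,\psi_{\theta_A}(s-c),\qquad G(s)=\max_{0\le\mu\le z}\mu\,\psi_{\theta_D}(p-s).\tag{5}$$
Both functions are continuous, nonnegative and bounded. Moreover $F$ is nondecreasing, $G$ is nonincreasing and $G(p)=0$.

For $W:\mathbb N\to\mathbb R$ write $\Delta W(x)=W(x+1)-W(x)$. Set $\Delta W(-1)=p$, a convention that removes the departure term when the queue is empty. The optimality equation is
$$\delta V(x)=F(\Delta V(x))+G(\Delta V(x-1)),\qquad x\in\mathbb N.\tag{6}$$
We first study (6) on its own, and then show that its solution is the value of (2).

**Theorem 1** *Equation (6) has a bounded solution, and every bounded solution satisfies*
$$p\ge\Delta V(0)\ge\Delta V(1)\ge\cdots\ge0.\tag{7}$$

*Proof* *Existence.* Call $W:\mathbb N\to[0,\infty)$ a subsolution if, for every $x$,
$$\delta W(x)\le F\big(W(x+1)-W(x)\big)+\mathbf 1\{x\ge1\}\,G\big(W(x)-W(x-1)\big).\tag{8}$$
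The right side is continuous in $W(x)$ and nondecreasing in $W(x\pm1)$. Zero is a subsolution, and the subsolutions are uniformly bounded because $F$ and $G$ are bounded. Let $V$ be their pointwise supremum.

For any subsolution $W$, inequality (8) remains true when $W(x\pm1)$ is replaced by $V(x\pm1)$. Letting $W(x)$ approach $V(x)$ shows that $V$ is a subsolution. If its inequality were strict at some $x$, we could raise $V(x)$ slightly. This would preserve (8) at $x$ by continuity and elsewhere by monotonicity, contradicting the definition of $V$. So $V$ solves (6).

*Shape.* Let $V$ be a bounded solution and put $d_x=\Delta V(x)$. Subtracting (6) at $x$ from (6) at $x+1$ gives
$$F(d_{x+1})-F(d_x)=\delta d_x+G(d_{x-1})-G(d_x),\qquad x\in\mathbb N.\tag{9}$$

Suppose that $d_x>0$ and $d_x>d_{x-1}$. Then the right side of (9) is positive, so $d_{x+1}>d_x$. The supposition therefore holds at $x+1$, and hence at all larger states. Thus $d_k\ge d_x>0$ for all $k\ge x$, which is impossible because $V$ is bounded. Reversing the inequalities shows that $d_x<0$ and $d_x<d_{x-1}$ cannot hold together either.

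Consequently $d_{x-1}\ge0$ implies $0\le d_x\le d_{x-1}$. Starting from $d_{-1}=p\ge0$, we obtain (7). $\square$

Fix a bounded solution $V$. By (7) there is a threshold $b\in\{-1,0,1,\dots,\infty\}$ such that, for $x\in\mathbb N$,
$$\Delta V(x)\ge c\iff x\le b.$$
The value $b=-1$ means that no job is admitted. Since $V$ is bounded, $b$ is finite whenever $c>0$. The *threshold policy* $u^*$ is
$$\lambda_t^*=y\,\mathbf 1\{X_{t-}\le b\},\qquad\mu_t^*=z\,\mathbf 1\{X_{t-}\ge1\}.\tag{10}$$
For any control $u$, let $Q^*_u\in\mathcal Q_x(u)$ be the law given by the bounded Markov multipliers
$$\kappa_t^*=e^{-(\Delta V(X_{t-})-c)/\theta_A},\qquad\eta_t^*=e^{-(p-\Delta V(X_{t-}-1))/\theta_D}.\tag{11}$$

**Theorem 2** *For every initial state $x$, every control $u$ and every $Q\in\mathcal Q_x(u^*)$,*
$$J_x(u,Q^*_u)\le V(x)\le J_x(u^*,Q).\tag{12}$$
*Hence $V(x)$ is the value of (2), the threshold policy (10) is optimal among all predictable controls, and (11) is a worst-case response to it among all of nature's choices.*

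*Proof* Take any $u$ and $Q\in\mathcal Q_x(u)$ with $J_x(u,Q)<\infty$. Since $e^{-\delta t}V(X_t)\to0$, integration by parts along each path gives
$$0=V(x)+\int_0^\infty e^{-\delta t}\big[\Delta V(X_{t-})\,dA_t-\Delta V(X_{t-}-1)\,dD_t-\delta V(X_{t-})\,dt\big].$$
Each term is integrable by (4). Taking expectations and adding (1), we get
$$J_x(u,Q)=V(x)+\mathbb E_Q\int_0^\infty e^{-\delta t}\big[L_t-\delta V(X_{t-})\big]dt,\tag{13}$$
where
$$L_t=\lambda_t\big[\kappa_t(\Delta V(X_{t-})-c)+\theta_A\ell(\kappa_t)\big]+\mu_t\big[\eta_t(p-\Delta V(X_{t-}-1))+\theta_D\ell(\eta_t)\big].$$
Compare both terms of the integrand in (13) with
$$M_t=\lambda_t\,\psi_{\theta_A}\big(\Delta V(X_{t-})-c\big)+\mu_t\,\psi_{\theta_D}\big(p-\Delta V(X_{t-}-1)\big).$$

* By (3), $L_t\ge M_t$, with equality for the multipliers (11).
* By (5) and (6), $\delta V(X_{t-})\ge M_t$. Equality holds for $u^*$, by the definition of $b$ and because $\Delta V\le p$.

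So the integrand in (13) is nonpositive for $(u,Q_u^*)$, whose payoff is finite because (11) is bounded. It is nonnegative for $(u^*,Q)$. This proves (12), the case $J_x(u^*,Q)=\infty$ being trivial. $\square$

The proof of the main result is now complete. Theorem 2 of [11] also asserts (7) for the value iterates. We did not need this, but it too has a brief proof, by the usual argument for monotone difference schemes [6]. The iteration below is (32) of [11], where time is scaled so that $\delta+\nu=1$. The condition $\nu\ge y+z$ is used in the concavity step there as well.

**Proposition 1** *Let $\nu\ge y+z$, $V_0=0$ and*
$$(\delta+\nu)V_{n+1}(x)=\nu V_n(x)+F(\Delta V_n(x))+G(\Delta V_n(x-1)).$$
*Then every $V_n$ satisfies (7).*

*Proof* For $x\in\mathbb N$ we have $\Delta V_{n+1}(x)=H(\Delta V_n(x-1),\Delta V_n(x),\Delta V_n(x+1))$, where
$$(\delta+\nu)H(r,s,t)=-G(r)+[\nu s-F(s)+G(s)]+F(t).$$
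Since $F$ and $G$ have Lipschitz constants $y$ and $z$, the function $H$ is nondecreasing in each argument. So if $V_n$ satisfies (7), then $\Delta V_{n+1}$ is nonincreasing and lies between $H(0,0,0)=0$ and $H(p,p,p)\le p$. $\square$

## 4 Effect of the ambiguity parameters on the threshold

Proposition 3 of [11] shows that $b$ is nonincreasing in $\theta_A$. The numerical experiments in that paper suggest that $b$ is nondecreasing in $\theta_D$. Both statements follow from (9), by a summation argument of the kind used for discrete conservation laws [6].

**Proposition 2** *Let $\hat V$ and $\hat b$ correspond to weights $0<\hat\theta_A\le\theta_A$ and $\theta_D\le\hat\theta_D<\infty$, the other parameters being unchanged. Then $\Delta\hat V\ge\Delta V$, and hence $\hat b\ge b$.*

*Proof* Put $d=\Delta V$ and $\hat d=\Delta\hat V$. Both sequences are nonincreasing and summable, and $d_{-1}=\hat d_{-1}=p$. Set $d_\infty=\hat d_\infty=0$. On $[0,p]$, the functions $F$ and $-G$ are primitives of
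$$f(s)=y\,e^{-(s-c)/\theta_A}\,\mathbf 1\{s>c\},\qquad g(s)=z\,e^{-(p-s)/\theta_D}.$$
Their counterparts for the new weights satisfy $0\le\hat f\le f$ and $0\le g\le\hat g$.

Suppose that $d_x>\hat d_x$ on some maximal interval of states from $i$ to $j$, where $0\le i\le j\le\infty$. Summing (9) over this interval gives
$$\delta\sum_{x=i}^jd_x=\int_{d_j}^{d_{i-1}}g(s)\,ds-\int_{d_{j+1}}^{d_i}f(s)\,ds,$$
and the same identity holds with hats. By the choice of the interval,
$$[d_j,d_{i-1}]\subseteq[\hat d_j,\hat d_{i-1}],\qquad[d_{j+1},d_i]\supseteq[\hat d_{j+1},\hat d_i].$$
Therefore $\sum_{x=i}^jd_x\le\sum_{x=i}^j\hat d_x$, a contradiction. $\square$

## 5 Conclusion

In the entropy-penalized queue with constant capacities, the threshold structure follows from the boundedness of the value function and the opposite monotonicity of the arrival and departure terms in (6). The specific form of the penalty enters the main proof only through the scalar minimization (3). The same difference equation shows that greater confidence in the departure model cannot lower the threshold, while greater confidence in the arrival model cannot raise it. We have not determined the net effect of raising both weights together.
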